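# A SHORT PROOF OF THE VALUE CATALYST THEOREM: ONE GRADIENT FORMULA FOR SOFTMAX ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent paper shows that the key direction of a softmax head has infinite information exponent and generative exponent two, and that projected gradient descent nevertheless learns it from $\Theta(d)$ samples. We give a simpler proof. One Gaussian integration by parts shows that the pull on the key is the value overlap times $\mathbb E\langle J(s),J(t)\rangle$, the correlation of the teacher's and student's softmax Jacobians. The invariant slice, the closed-form catalyst coefficient and the convergence rates all follow from this formula and Jensen's inequality. Writing $J$ as a graph Laplacian gives the generative exponent. No Hermite expansion, Mehler series or association inequality is needed. We also complete the finite-sample argument by controlling iterates that leave the slice. This improves the dependence on the accuracy from $\varepsilon^{-2}$ to $\varepsilon^{-1}$ and covers random initialization. The original batch-size condition fails at extremely small failure probabilities; we give a counterexample and a corrected condition.

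## 1 INTRODUCTION

The information exponent (Ben Arous et al., 2021) and the generative exponent (Damian et al., 2024) predict how many Gaussian samples are needed to find a hidden direction. The paper *An infinite information exponent that gradient descent still learns at the optimal rate*, cited below as [VC], studies them for a softmax head with orthonormal key and value directions $w^\star,u^\star$. Its main theorem says that
$$\mathrm{IE}_{w^\star}(y)=\infty,\qquad \mathrm{GE}_{w^\star}(y)=2,$$
and that gradient descent on the key and value together still recovers $w^\star$ at the optimal rate $n=\Theta(d)$. The value is learned first, and it then creates a drift on the key. The formal statement is spread over Theorems 1, 2, 5 and 6, Corollary 2 and the risk bound of Theorem 8 in [VC]. We prove all of these parts without using any result of that paper.

**Result.** Let $s,t$ be the teacher's and student's key scores, $a$ the softmax map, $J$ its Jacobian, $\bar P=\mathbb E|a(s)|^2$, and $\mu$ the value overlap. On the orthogonal slice the entire population gradient is
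$$-\nabla_u\mathcal L=\mathbb E\langle a(s),a(t)\rangle\,u^\star-\bar P\,u,\qquad -\nabla_w\mathcal L=\mu\,\mathbb E\langle J(s),J(t)\rangle\,w^\star+\gamma\,w, \tag{1}$$
for a scalar $\gamma$. Each parameter moves in the plane spanned by itself and its target, so the slice is invariant. At the equator $s$ and $t$ are independent, so the catalyst coefficient is $|\mathbb EJ|^2$. At positive key overlap, Jensen's inequality shows that the coefficient is larger.

**What is removed.**

| Step | Argument in [VC] | Argument here |
|---|---|---|
| $\mathrm{GE}\le2$ | Covariance identity, radial monotonicity by size biasing, two association inequalities (Lemmas 5, 14, 15) | The single line (8) |
| Catalyst coefficient | Entrywise moment computation (Theorem 1), repeated with Hermite coefficients (Lemma 10) | $\mathbb EJ$ is a multiple of a projection |
| Invariance and drift | Slice potential, invariance lemma, angular coordinates (Lemmas 9, 11, Theorem 5) | Formula (1) |
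| Lower bound on the drift | Tensor Hermite expansion and Mehler's formula (Lemma 10) | Jensen's inequality |

Our finite-sample step is longer than the paragraph given to it in [VC]. That paragraph compares the sampling error with the drift on the slice. Sampled iterates leave the slice, however, and the drift formula then no longer applies. We supply the missing argument.

**Organisation.** Section 2 fixes the model. Section 3 treats the exponents, Section 4 the population dynamics, and Section 5 the sample complexity. The proofs are in Appendix A, and the counterexample is in Appendix B.

**Contributions.**

1. A short proof of the exponent dichotomy, the catalyst formula and population convergence, with the exact rates of [VC] (Theorems 1–3).
2. A complete finite-sample proof with better dependence on the accuracy (Theorem 4), including a necessary correction to the confidence term (Proposition 1).
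3. Convergence from uniformly random initialization (Corollary 1), which [VC] observed numerically and left open.

**Related work.** *Attention dynamics.* The theorem is due to [VC], and we know of no other proof of it. Our arguments for $\mathrm{IE}=\infty$, for $\mathrm{GE}\ge2$ and for the sample lower bound are condensed from that paper. The slice appears earlier in Marion et al. (2025), who prove convergence on it for an erf predictor with spiked tokens and observe that the value aligns first. Duranthon et al. (2025) study a softmax student and prove invariance of the slice by parity, which we also use. Their max-SLR model has the same regression function as the present one, and they leave a convergence proof for softmax open. Arnaboldi et al. (2025) develop an information exponent for sequence models.

*Gaussian tools.* Using Stein's (1981) identity to put a gradient in the span of student and teacher is standard for single-index models; see, for example, Kovačević et al. (2026, Appendix D.4). Wang et al. (2025) use the norm of a smoothed link derivative to measure progress for monotone links. The identity $B=C'$ below is a case of Price's (1958) theorem, and writing positively correlated Gaussians with a common factor is classical. So is the combination of a finite-time error bound with contraction near a stable equilibrium (Stuart & Humphries, 1996). Our contribution is to apply these tools to the softmax Jacobian as a whole matrix.

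## 2 SETUP AND THE SOFTMAX JACOBIAN

Fix $L\ge2$, $\beta>0$ and $\sigma\ge0$. Norms and inner products are Euclidean for vectors and Frobenius for matrices. Constants, including those in $O(\cdot)$, depend only on $(\beta,L,\sigma)$ unless stated otherwise. The letter $K$ denotes such a constant, not always the same one.

**Definition 1 (Model).** Let $X\in\mathbb R^{L\times d}$ have independent standard Gaussian entries. Put $a(z)=\operatorname{softmax}(\beta z)$ and, for $\theta=(w,u)$,
$$f_\theta(X)=\langle a(Xw),Xu\rangle .$$
The label is $y=f_{\theta^\star}(X)+\sigma\xi$, where $\theta^\star=(w^\star,u^\star)$ is an orthonormal pair and $\xi\sim\mathcal N(0,1)$ is independent of $X$. Write $s=Xw^\star$, $t=Xw$, $P(z)=|a(z)|^2$ and $\bar P=\mathbb EP(s)<1$.

**Definition 2 (Exponents, as in [VC]).** $\mathrm{IE}_{w^\star}(y)$ is the least $k\ge1$ for which $\mathbb E[y\,\mathrm{He}_k(\langle b,s\rangle)]\ne0$ for some unit $b\in\mathbb R^L$, or $\infty$ if there is none. Here $\mathrm{He}_k$ is the $k$th Hermite polynomial. $\mathrm{GE}_{w^\star}(y)$ is the minimum of $\mathrm{IE}_{w^\star}(F(y))$ over all $F$ with $\mathbb EF(y)^2<\infty$.

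**Definition 3 (Training).** The loss is $\mathcal L(\theta)=\frac12\mathbb E(y-f_\theta)^2$. Projected gradient descent iterates
$$\Phi(\theta)=\Pi\big(\theta-\eta\nabla\mathcal L(\theta)\big), \tag{2}$$
where $\Pi$ normalizes each of the two blocks. The *sampled* version replaces $\nabla\mathcal L$ by its empirical average over $n$ fresh samples at each step. For unit $w,u$, the overlaps are $m=\langle w,w^\star\rangle$ and $\mu=\langle u,u^\star\rangle$. The *slice* is the set of unit pairs with
$$\operatorname{span}(w,w^\star)\perp\operatorname{span}(u,u^\star).$$

The Jacobian of $a$ is $J=\beta(\operatorname{diag}a-aa^\top)$. It is the Laplacian of a weighted complete graph:
$$p^\top Jq=\beta\sum_{i<j}a_ia_j(p_i-p_j)(q_i-q_j).$$
We use three facts about it:
$$J\mathbf 1=0,\qquad \operatorname{tr}J=\beta(1-P),\qquad \kappa:=\mathbb E[s^\top J(s)a(s)]>0. \tag{3}$$
The last holds because $a_i(s)-a_j(s)$ has the sign of $s_i-s_j$.

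*Stein's identity* is the integration by parts formula $\mathbb E[xg(x)]=\Sigma\,\mathbb E\nabla g(x)$. It holds for $x\sim\mathcal N(0,\Sigma)$ and smooth scalar $g$ such that $g$ and $\nabla g$ grow at most polynomially.

## 3 THE LAPLACIAN FORM GIVES THE EXPONENTS

**Theorem 1 (Exponent dichotomy; Theorem 2 of [VC]).** *We have $\mathbb E[y\mid s]=0$. Also $\mathbb E[F(y)s]=0$ whenever $\mathbb EF(y)^2<\infty$, and $\mathbb E[y^2\,\mathrm{He}_2(s_1)]=2\kappa/L>0$. Hence*
$$\mathrm{IE}_{w^\star}(y)=\infty,\qquad\mathrm{GE}_{w^\star}(y)=2 .$$

See Appendix A.1. Most of the work in [VC] goes into the strict positivity, which here is the last fact in (3).

## 4 ONE GRADIENT FORMULA GIVES THE CATALYST AND THE CASCADE

For unit $w$, the law of $(s,t)$ depends only on $m$. Define
$$C(m)=\mathbb E\langle a(s),a(t)\rangle,\qquad B(m)=\mathbb E\langle J(s),J(t)\rangle,\qquad c=\frac{\beta^2(1-\bar P)^2}{L-1}.$$

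**Lemma 1 (The gradient on the slice).** *There is a continuous function $\gamma(m,\mu)$, independent of $d$ and with $\gamma(0,\mu)=-\kappa$, such that on the slice*
$$-\nabla_u\mathcal L=C(m)\,u^\star-\bar P\,u,\qquad-\nabla_w\mathcal L=\mu B(m)\,w^\star+\gamma(m,\mu)\,w .$$
*Moreover $B=C'$ on $(-1,1)$.*

**Lemma 2 (The coefficients are smallest at the equator).** *For $m\in[0,1]$ we have $1/L\le C(m)\le\bar P$. Also $B(0)=c$, and $B(m)>c$ for $m\in(0,1]$.*

**Theorem 2 (Value catalyst; Theorem 1 of [VC]).** *On the slice with $m=0$, for every value overlap $\mu$,*
$$\boxed{\ \langle\nabla_w\mathcal L,w^\star\rangle=-\beta^2\mu\,\frac{(1-\bar P)^2}{L-1}.\ }$$

**Theorem 3 (Population cascade; Theorem 5 of [VC]).** *There is $\eta_0(\beta,L)>0$ with the following property. Let $0<\eta\le\eta_0$, and start on the slice with $m_0,\mu_0\ge0$. The iterates $\theta_k$ of (2) stay on the slice, and*
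$$\mu_{k+1}-\mu_k\ \ge\ \frac\eta L(1-\mu_k), \tag{4}$$
$$m_{k+1}-m_k=\eta\mu_kB(m_k)(1-m_k^2)\big(1+O(\eta)\big)\ \ge\ \eta c\mu_k(1-m_k^2). \tag{5}$$
*Thus $1-\mu_k\le(1-\mu_0)(1-\eta/L)^k$. Once $\mu\ge\mu_\dagger>0$, each step multiplies $1-m$ by at most $1-\eta c\mu_\dagger$. For $\varepsilon_v\le\frac12$, we therefore have $\mu\ge1-\varepsilon_v$ and $m\ge1-\varepsilon_w$ after*
$$T_{\rm pop}(\varepsilon_v,\varepsilon_w)=\Big\lceil\frac L\eta\log\frac1{\varepsilon_v}\Big\rceil+\Big\lceil\frac2{\eta c}\log\frac1{\varepsilon_w}\Big\rceil$$
*steps, whatever the dimension.*

See Appendix A.2 for all four proofs.

## 5 SAMPLED GRADIENTS FOLLOW THE CASCADE AT THE OPTIMAL RATE

We never compute the dynamics off the slice. The population trajectory reaches a neighbourhood of $\theta^\star$ in a time independent of $d$, so errors grow by only a constant factor on the way. Inside that neighbourhood they contract. We decrease $\eta_0$ if necessary and keep $\eta\le\eta_0$ throughout.

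**Lemma 3 (Tracking).** *There are constants $\lambda,r,M>0$ with the following property. Let $\theta_k$ be as in Theorem 3. Let $\hat\theta_0$ be a unit pair, and let $\hat\theta_{k+1}=\Pi(\hat\theta_k-\eta\hat g_k)$ with $|\hat g_k-\nabla\mathcal L(\hat\theta_k)|\le\zeta$ for $k<T$. If $\zeta\le r$ and $|\hat\theta_0-\theta_0|\le r$, then*
$$|\hat\theta_k-\theta_k|\le M\big(\zeta+e^{-\lambda\eta k}|\hat\theta_0-\theta_0|\big)\qquad(k\le T).$$

**Lemma 4 (Sampling error).** *Fix a unit pair $\theta$ and $\ell\ge1$. With probability at least $1-22e^{-\ell}$, the empirical gradient $\hat g$ from $n$ samples satisfies*
$$|\hat g-\nabla\mathcal L(\theta)|\le K\sqrt{d+\ell}\,\Big(\frac1{\sqrt n}+\frac\ell n\Big). \tag{6}$$

**Theorem 4 (Finite samples; Theorem 6 and Corollary 2 of [VC]).** *Let $T\ge1$, $\varepsilon,\delta\in(0,1)$ and $\ell=\log(22T/\delta)$. Run sampled projected gradient descent from a starting point allowed in Theorem 3, with batch size*
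$$n\ \ge\ K\,\frac{d\,\ell+\ell^{3/2}}{\varepsilon}. \tag{7}$$
*With probability at least $1-\delta$, we have $|\hat\theta_k-\theta_k|^2\le\varepsilon/2$ for all $k\le T$. In particular, if $\varepsilon\le0.1$ and $T=T_{\rm pop}(\frac1{40},\frac\varepsilon4)$, then $\hat\mu_T\ge0.9$ and $\hat m_T\ge1-\varepsilon$.*

For fixed $\eta$, the total number of samples is $O(d\,\varepsilon^{-1}\log(1/\varepsilon))$ up to confidence logarithms. There is no logarithm of $d$.

**Remark 1 (Comparison with the original condition).** Theorem 6 of [VC] asks for $n\ge C_1d\log(T/\delta)/\varepsilon^2$. For a suitable $C_1$, this implies (7) whenever $\ell\le(d/\varepsilon)^2$. Some restriction on $\delta$ is unavoidable: Proposition 1 shows that the original condition fails as $\delta\to0$, and that the exponent $3/2$ in (7) cannot be lowered. The total sample bound of [VC], which is stated up to confidence logarithms, follows for every $\delta$.

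**Corollary 1 (Random initialization).** *Start instead from independent uniform unit vectors. If (7) holds and $T\ge K\eta^{-1}\log(2/\varepsilon)$, then $\hat m_T,\hat\mu_T\ge1-\varepsilon$ with probability at least $1-\delta-10e^{-d/K}$.*

**Theorem 5 (Optimality; the risk bound in Theorem 8 of [VC]).** *For every $\sigma\ge0$, every unit-vector estimator based on $n$ samples in total, even one that knows $u^\star$, satisfies*
$$\sup_{w^\star\perp u^\star}\mathbb E\big[1-\langle\hat w,w^\star\rangle^2\big]\ \ge\ \Big(1-\frac{nL+1}{d-1}\Big)_+ .$$

See Appendix A.3 for the proofs.

**Remark 2 (Tangential gradients).** The update rule is not displayed in [VC], and one could project the gradient onto the tangent space before stepping. For a unit block $x$ with gradient $g$, this is (2) with $g$ replaced by $g/(1+\eta\langle g,x\rangle)$. Each block's step size changes by a factor $1+O(\eta)$, and the vector field changes by $O(\eta)$ in $C^1$ norm. The proofs therefore apply, with the rates multiplied by $1-O(\eta)$. That factor cannot be removed for this variant: from $m=0$ and $\mu\to0$, the next value overlap tends to $(\eta/L)/\sqrt{1+\eta^2/L^2}<\eta/L$. This is why we take (2) as the definition.

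## 6 DISCUSSION

The two halves of the theorem concern different correlations. The information exponent of Definition 2 tests the label against functions of the key scores alone, and averaging over the values gives zero. The key gradient contains a second value factor. Averaging now leaves $\mu$ times a correlation between two softmax vectors. The derivative of that correlation pairs two graph Laplacians, and so it is positive.

**Limitations.** As in [VC], the tokens are Gaussian and $\beta,L$ are fixed. The step-size threshold and the finite-sample constants are not explicit. Corollary 1 concerns random starts in high dimension and does not cover every starting point. The spectral estimator, the Fano and exact-identifiability bounds, the tilted head and the multi-head extension are separate results of [VC] that we do not reprove.

## REPRODUCIBILITY STATEMENT

All arguments are analytic, and no numerical experiments were run. The only tail bound used beyond the standard Gaussian and spherical ones is stated in (10).

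## REFERENCES

[VC] Anonymous. An infinite information exponent that gradient descent still learns at the optimal rate: the value catalyst in softmax attention. Submission to ICLR 2027.

L. Arnaboldi, B. Loureiro, L. Stephan, F. Krzakala, and L. Zdeborová. Asymptotics of SGD in sequence-single index models and single-layer attention networks. arXiv:2506.02651, 2025.

G. Ben Arous, R. Gheissari, and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 22(106):1–51, 2021.

A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna. The computational complexity of learning Gaussian single-index models. *COLT*, 2024.

O. Duranthon, P. Marion, C. Boyer, B. Loureiro, and L. Zdeborová. Statistical advantage of softmax attention: insights from single-location regression. arXiv:2509.21936, 2025.

F. Kovačević, H. C. Ji, D. Wu, M. Soltanolkotabi, and M. Mondelli. Full-batch gradient descent outperforms one-pass SGD: sample complexity separation in single-index learning. arXiv:2602.02431, 2026.

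A. K. Kuchibhotla and A. Chakrabortty. Moving beyond sub-Gaussianity in high-dimensional statistics: applications in covariance estimation and linear regression. *Information and Inference*, 2022. arXiv:1804.02605.

P. Marion, R. Berthier, G. Biau, and C. Boyer. Attention layers provably solve single-location regression. *ICLR*, 2025.

R. Price. A useful theorem for nonlinear devices having Gaussian inputs. *IRE Transactions on Information Theory*, 4(2):69–72, 1958.

C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9(6):1135–1151, 1981.

A. M. Stuart and A. R. Humphries. *Dynamical Systems and Numerical Analysis*. Cambridge University Press, 1996.

P. Wang, N. Zarifis, I. Diakonikolas, and J. Diakonikolas. Robustly learning monotone single-index models. arXiv:2508.04670, 2025.

## A DEFERRED PROOFS

### A.1 The exponents

*Proof of Theorem 1.* The vector $v=Xu^\star$ is independent of $s$. Given $s$, the label is therefore $\mathcal N(0,P(s)+\sigma^2)$, and $\mathbb E[y\mid s]=0$.

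Let $\bar s$ be the mean of the coordinates of $s$. The label is a function of $(s-\bar s\mathbf 1,v,\xi)$, so it is independent of $\bar s$. By token symmetry, $\mathbb E[F(y)s_i]=\mathbb E[F(y)\bar s]=0$.

Finally, symmetry, Stein's identity and $\nabla P=2Ja$ give
$$L\,\mathbb E[y^2(s_1^2-1)]=\mathbb E\big[P(s)(|s|^2-L)\big]=\mathbb E\langle s,\nabla P(s)\rangle=2\kappa>0.\qquad\square \tag{8}$$

### A.2 The population dynamics

All derivatives of $a$ are bounded, so we may differentiate under expectations. The chain rule gives $\nabla_uf_\theta=X^\top a(t)$ and $\nabla_wf_\theta=X^\top J(t)Xu$.

*Proof of Lemma 1.* Split $X=Y+Z$, where the rows of $Y$ are the projections of the rows of $X$ onto $\operatorname{span}(u,u^\star)$. Then $Y$ and $Z$ are independent, $s=Zw^\star$, $t=Zw$, and
$$y-f_\theta=\langle R,Y\rangle+\sigma\xi,\qquad R=a(s)u^{\star\top}-a(t)u^\top .$$
In $-\nabla\mathcal L=\mathbb E[(y-f_\theta)\nabla f_\theta]$, average over $Y$ and $\xi$ first. The noise term and the terms odd in $Y$ vanish, and $\mathbb E[\langle R,Y\rangle Y\mid Z]=R$. Hence
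$$-\nabla_u\mathcal L=\mathbb E[R^\top a(t)]=C(m)u^\star-\bar Pu,$$
$$-\nabla_w\mathcal L=\mathbb E[Z^\top J(t)Ru]=\mathbb E[Z^\top g(s,t)],\qquad g(s,t)=J(t)\big(\mu a(s)-a(t)\big).$$
Stein's identity, applied to each row of $Z$, gives
$$\mathbb E[Z^\top g(s,t)]=\mathbb E[\operatorname{div}_sg]\,w^\star+\mathbb E[\operatorname{div}_tg]\,w,\qquad \operatorname{div}_sg=\mu\langle J(s),J(t)\rangle . \tag{9}$$
This is the formula, with $\gamma=\mathbb E\operatorname{div}_tg$. The functions $B$ and $\gamma$ are continuous because their integrands are bounded and continuous.

At $m=0$, take the inner product of (9) with $w$. This gives $\gamma=\mathbb E\langle t,g\rangle=-\kappa$, because $s$ is independent of $t$ and $J(t)\,\mathbb Ea(s)=J(t)\mathbf 1/L=0$.

The same identity gives $\nabla_w\mathbb E\langle a(s),a(Xw)\rangle\in B(m)w^\star+\mathbb Rw$. Differentiating along the sphere yields $C'=B$. $\square$

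*Proof of Lemma 2.* For $m\in[0,1]$, realize the scores as
$$s=\sqrt m\,z+\sqrt{1-m}\,z',\qquad t=\sqrt m\,z+\sqrt{1-m}\,z'',$$
with $z,z',z''$ independent standard Gaussian vectors. They are i.i.d. given $z$. For $H=a$ or $H=J$, Jensen's inequality gives
$$\mathbb E\langle H(s),H(t)\rangle=\mathbb E\,\big|\mathbb E[H(s)\mid z]\big|^2\ \ge\ |\mathbb EH(s)|^2,$$
with equality at $m=0$.

By symmetry, $|\mathbb Ea|^2=1/L$. The matrix $\mathbb EJ$ is permutation invariant and annihilates $\mathbf 1$, so it is a multiple of the projection onto $\mathbf 1^\perp$. Therefore $|\mathbb EJ|^2=(\operatorname{tr}\mathbb EJ)^2/(L-1)=c$.

For $H=J$ and $m>0$ the inequality is strict. Indeed, the continuous function $\mathbb E[J(s)\mid z]$ has nonzero mean and tends to $0$ as $z_1\to\infty$, so it is not constant. Finally, $C\le\bar P$ by Cauchy–Schwarz. $\square$

*Proof of Theorem 2.* At $m=0$, Lemmas 1 and 2 give $\langle\nabla_w\mathcal L,w^\star\rangle=-\mu B(0)=-\mu c$. $\square$

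*Proof of Theorem 3.* Consider one step from a point of the slice with $m,\mu\ge0$. By Lemma 1, the new vectors are the normalizations of
$$(1-\eta\bar P)u+\eta Cu^\star\qquad\text{and}\qquad(1+\eta\gamma)w+\eta\mu Bw^\star .$$
They lie on the slice. For small $\eta$, all four coefficients are nonnegative.

*Value.* The first vector has norm at most $1-\eta\bar P+\eta C\le1$. Hence
$$\mu^+\ge\frac{(1-\eta\bar P)\mu+\eta C}{1-\eta\bar P+\eta C}\ge\mu+\eta C(1-\mu),$$
which gives (4).

*Key.* Put $h=\eta\mu B/(1+\eta\gamma)$. Then $m^+=\varphi(h)$, where
$$\varphi(x)=\frac{m+x}{\sqrt{1+2mx+x^2}},\qquad\varphi'(x)=\frac{1-m^2}{(1+2mx+x^2)^{3/2}} .$$
By the mean value theorem, for some $x\in[0,h]$,
$$m^+-m=\eta\mu B(1-m^2)\,Q,\qquad Q=(1+\eta\gamma)^{-1}(1+2mx+x^2)^{-3/2}=1+O(\eta).$$
Since $B\ge c$, this proves (5) up to a factor $1+O(\eta)$.

*The exact constant.* It remains to check $BQ\ge c$. We have $Q\ge1-\eta(\gamma+3\mu Bm)-O(\eta^2)$. The bracket is continuous on $[0,1]^2$ and equals $-\kappa<0$ at $m=0$. So for all small $\eta$ we have $Q\ge1$ on a fixed interval $0\le m\le m_*$ with $m_*>0$. On $[m_*,1]$ we have $\min B>c$, which absorbs the factor $1+O(\eta)$.

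Both overlaps are nondecreasing, so the argument iterates. The stated rates follow from (4), (5) and $1-m^2\ge1-m$. $\square$

### A.3 The sample complexity

*Proof of Lemma 3. Smoothness.* Work on the convex set $\{|w|,|u|\le1\}$. A derivative of $f_\theta$ of order at most three, along unit directions, is a sum of boundedly many terms. Each is a bounded function times at most four Gaussians of variance at most one. By Hölder's inequality, the first three derivatives of $\mathcal L$ have operator norm at most some $K\ge1$, which we fix for this proof.

*The Hessian at $\theta^\star$ is positive.* Its quadratic form at $(p,q)$ is $\mathbb E\,\psi(X)^2$, where
$$\psi(X)=(Xp)^\top J(s)Xu^\star+\langle a(s),Xq\rangle .$$
If the form vanishes, then $\psi\equiv0$ by continuity. Taking every row of $X$ equal to $x$ gives $\langle x,q\rangle=0$ for all $x$, so $q=0$. Taking the first row equal to $x$ and the others zero then gives $\langle x,p\rangle\langle x,u^\star\rangle=0$ for all $x$, so $p=0$. The form depends only on the Gram matrix of $w^\star,u^\star,p,q$, which can be realized in $\mathbb R^4$. The least eigenvalue for $d=4$, call it $3\lambda$, is therefore a positive lower bound in every dimension.

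*One step.* Let $\eta\le1/(4K)$ and $\zeta\le1$. Normalization is $1/b$-Lipschitz on vectors of norm at least $b$. Hence a gradient error $\zeta$ moves the next iterate by at most $2\eta\zeta$. Also, on unit pairs, $\Phi$ has Lipschitz constant at most $(1+K\eta)/(1-K\eta)\le e^{3K\eta}$.

Within distance $\rho=\lambda/K$ of $\theta^\star$, we have $\nabla^2\mathcal L\succeq2\lambda I$ and $|\nabla\mathcal L|\le\lambda$. There the Lipschitz constant is at most $(1-2\lambda\eta)/(1-\lambda\eta)\le e^{-\lambda\eta}$.

*Iteration.* By Theorem 3, there is a constant $\tau$ such that $|\theta_k-\theta^\star|\le\rho/2$ whenever $\eta k\ge\tau$. Put $\Delta_k=|\hat\theta_k-\theta_k|$. As long as $\Delta_k\le\rho/2$,
$$\Delta_{k+1}\le\Lambda_k\Delta_k+2\eta\zeta,\qquad\Lambda_k=\begin{cases}e^{3K\eta},&\eta k<\tau,\\ e^{-\lambda\eta},&\eta k\ge\tau.\end{cases}$$
Unrolling the recursion gives
$$\Delta_k\le e^{(3K+\lambda)(\tau+1)}\big(e^{-\lambda\eta k}\Delta_0+4\zeta/\lambda\big).$$
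For small enough $r$ this is at most $\rho/2$, which closes the induction. $\square$

*Proof of Lemma 4.* We use the following form of Theorem 3.1 of Kuchibhotla & Chakrabortty (2022). Let $p>1$, and let $V_j$ be i.i.d. real variables with $\mathbb E\exp(|V_1/A|^{1/p})\le2$. Then, with probability at least $1-2e^{-\ell}$,
$$\Big|\frac1n\sum_jV_j-\mathbb EV_1\Big|\le K_pA\Big(\sqrt{\frac\ell n}+\frac{\ell^p}n\Big), \tag{10}$$
where $K_p$ depends only on $p$.

Let $W=\operatorname{span}(w,u,w^\star,u^\star)$, and let $X_W$ be $X$ with its rows projected onto $W$. The variable $G=1+|\xi|+|X_W|$ is sub-Gaussian uniformly in $d$. Each block of a one-sample gradient has the form $X^\top b$, with $b=(f_\theta-y)a(t)$ or $b=(f_\theta-y)J(t)Xu$. In both cases $b$ depends only on $(X_W,\xi)$, and $|b|\le KG^2$.

The block has at most four coordinates in $W$, each bounded by $KG^3$. Inequality (10) with $p=3/2$ bounds their errors as in (6).

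Now condition on all the $(X_W,\xi)$. The $W^\perp$ component of the batch average is then a standard Gaussian vector in $W^\perp$ multiplied by $n^{-1}(\sum_j|b_j|^2)^{1/2}$. Inequality (10) with $p=2$ gives $\sum_j|b_j|^2\le K(n+\ell^2)$. The Gaussian vector has norm at most $\sqrt d+\sqrt{2\ell}$, except with probability $e^{-\ell}$. This proves (6), with failure probability at most $(8+2+1)e^{-\ell}$ for each of the two blocks. $\square$

*Proof of Theorem 4.* Batches are fresh, so Lemma 4 applies at each step conditionally on the past. By a union bound, (6) holds at all $T$ steps with probability at least $1-\delta$. If the constant in (7) is large enough, the right side of (6) is at most $\zeta=\min\{r,\sqrt{\varepsilon/2}/M\}$. Now apply Lemma 3 with $\hat\theta_0=\theta_0$. The overlap bounds follow from the triangle inequality, $|w-w^\star|^2=2(1-m)$ and $|u-u^\star|^2=2(1-\mu)$. $\square$

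*Proof of Corollary 1.* Consider the five inner products of $\hat w_0,\hat u_0$ with $w^\star$, with $u^\star$ and with each other. By the spherical cap bound, each exceeds $b$ in absolute value with probability at most $2e^{-db^2/2}$. Suppose none does, for a small enough constant $b$. Then Gram–Schmidt applied to $(w^\star,u^\star,\hat w_0,\hat u_0)$ gives a point $\theta_0$ of the slice with $m_0=\mu_0=0$ and $|\hat\theta_0-\theta_0|\le r$. With $\zeta$ as in the previous proof, Lemma 3 gives
$$|\hat\theta_T-\theta^\star|\le\sqrt{\varepsilon/2}+Mre^{-\lambda\eta T}+|\theta_T-\theta^\star| .$$
By Theorem 3 and the choice of $T$, this is at most $\sqrt{2\varepsilon}$. $\square$

*Proof of Theorem 5, following [VC].* Put $D=d-1$ and $N=nL$; we may assume $N<D$. Draw $w^\star$ uniformly from the unit sphere of $u^{\star\perp}$. Write $w^\star=p+q$, where $p$ is the projection onto the span of the $N$ tokens' components in $u^{\star\perp}$. The labels depend on $w^\star$ only through $p$. Given the data and $p$, the vector $q$ is uniform on a sphere in $D-N$ dimensions. Hence
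$$\mathbb E\langle\hat w,w^\star\rangle^2\le\mathbb E|p|^2+\frac{\mathbb E|q|^2}{D-N}=\frac{N+1}D .$$
The worst-case risk is at least the average risk. $\square$

## B THE CONFIDENCE CORRECTION IS NECESSARY

The key gradient is cubic in the Gaussian data. A single token of size about $n^{1/3}$ can therefore overturn a batch.

**Proposition 1.** *Let $d=4$ and $\sigma=0$, and fix $\eta\le\eta_0$ and $T\ge1$. There are a starting point on the slice with $m_0=0$ and $\mu_0>0$, and a number $A$ independent of $n$, such that for all large $n$,*
$$\Pr\big(\hat m_k\le0\text{ for all }k\le T\big)\ \ge\ e^{-An^{2/3}} .$$

*Proof.* Here implicit constants may depend on everything except $n$. Complete $w^\star,u^\star$ to an orthonormal basis with $e,e'$, and take $w_0=e'$ and $u_0=(u^\star+e)/\sqrt2$. Let $u_1$ be the value vector after one population step.

By Lemma 1, $(-w^\star,u_1)$ lies on the slice, and the population trajectory from it keeps $w=-w^\star$. By continuity, this point has a neighbourhood $U$ with the following property. If $\hat\theta_1\in U$ and the later gradient errors are small enough, then $\hat m_k<0$ for $1\le k\le T$. By Lemma 4, those errors are small enough with conditional probability tending to one. It remains to bound $\Pr(\hat\theta_1\in U)$ from below.

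Put $z=w^\star+\alpha e$ and $R=(\nu n)^{1/3}$, with $\alpha,\nu>0$ to be chosen. Consider the event that the first sample $X$ lies within distance one of the matrix with first row $Rz^\top$ and other rows zero. It has probability at least $e^{-O(n^{2/3})}$.

On this event $|t|,|y|\le1$, since $z\perp w_0,u^\star$. This sample therefore contributes $O(n^{-1/3})$ to the batch value gradient, and
$$\nu\,a_1(t)J_{11}(t)\,\langle z,u_0\rangle^2\,z+O(n^{-1/3})$$
to the batch key gradient. The factor $a_1J_{11}$ has a positive minimum on $|t|\le1$, and $\langle z,u_0\rangle^2=\alpha^2/2$. The contribution of the other samples converges in probability to $\nabla\mathcal L(\theta_0)$.

Choose $\alpha$ small and then $\nu$ large. With conditional probability tending to one, $\hat w_1$ is then close enough to $-w^\star$, and $\hat u_1$ to $u_1$, that $\hat\theta_1\in U$. $\square$

With $d,\varepsilon,T$ fixed, a batch size proportional to $\log(1/\delta)$ thus leaves a failure probability of at least $\exp(-O(\log^{2/3}(1/\delta)))$. This exceeds $\delta$ when $\delta$ is small. A sufficient condition valid for all $\delta$ must grow at least like $\log^{3/2}(1/\delta)$, as (7) does.
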